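# The Pareto Frontier of PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(\theta,X_1),\dots,f(\theta,X_n)\in[0,1]$ be the losses of a parameter $\theta$ on i.i.d. data. A PAC-Bayes bound assigns to each posterior $Q$ a penalty that covers its generalization gap, whatever the loss and the data distribution. Kuzborskij et al. (2024) showed that the classical Kullback-Leibler penalty can be improved, and asked about Pareto optimality.

We characterize all valid penalties up to a universal constant, for every sample size and every parameter space. A penalty is valid exactly when its sublevel sets satisfy a multiscale form of the Frieze-Kannan weak regularity lemma. As a consequence, every bound for binary losses improves automatically to a variance-adaptive bound for all square-integrable losses. We also determine how close online betting can get to this frontier. On finite parameter spaces of any size, every valid penalty becomes the regret bound of an online algorithm after multiplication by $O(\sqrt{\ln n})$, and this factor is unavoidable.

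## 1. Introduction

Consider i.i.d. observations $X_1,\dots,X_n\in\mathcal X$ and a measurable loss $f:\Theta\times\mathcal X\to[0,1]$. The generalization gap of a posterior $Q$ on $\Theta$ is
$$Q(\Delta_n)=\int\Delta_n\,dQ,\qquad \Delta_n(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta,X_i)-\mathbb E f(\theta,X_1)\big).$$
Call a penalty $B$ *valid* if, for every loss and every data distribution, with probability at least $1-\delta$,
$$Q(\Delta_n)\le B(Q)\quad\text{for all }Q. \tag{1}$$
The classical example (McAllester, 1998) has order $\sqrt{(D_{\rm KL}(Q,P_0)+\ln(n/\delta))/n}$, where $P_0$ is a prior. Building on Zhang et al. (2022), Kuzborskij et al. (2024) used a betting argument to replace $\sqrt{D_{\rm KL}}$, up to logarithmic terms, by
$$D_{\rm ZCP}(Q,P_0)=\int|r-1|\sqrt{\ln(1+|r-1|^2)}\,dP_0,\qquad r=\frac{dQ}{dP_0},$$
which can be much smaller. They left open whether further improvement is possible, and whether some form of Pareto optimality can be established.

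No penalty is best at every posterior, since any one posterior becomes cheap when it is used as the prior. The problem is therefore to describe the set of all valid penalties. We do so without assuming that they involve a prior or a divergence.

**Our contributions.** Suppose that a random posterior $Q$ from a family $K$ is compressed to $4^k$ bits and reconstructed as $Q_k$. We define the *regularity complexity*
$$\Gamma_n(K)=1+\sup_{\text{law of }Q}\ \min_{\text{compressions}}\ \sup_{A\subseteq\Theta}\ \sum_{k\ge0:\,4^k\le n}2^k\,\mathbb E|Q(A)-Q_k(A)|.$$
No loss function or data distribution appears in it. Our first main result (Theorem 5) states that, up to a universal factor, $b/\sqrt n$ is valid **if and only if**
$$b\ge\min\{\sqrt{\ln(1/\delta)},\sqrt n\}\qquad\text{and}\qquad\Gamma_n(\{Q:b(Q)\le r\})\le r\quad\text{for all }r>0 .$$
Necessity uses only binary losses. Sufficiency holds in a self-normalized form for all losses of finite variance.

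Our second main result (Theorem 7) concerns the method of proof. Lugosi and Neu (2023) showed that regret bounds for prediction with expert advice give valid penalties. We prove a converse: if $B$ is valid, some online algorithm has regret $O(n\sqrt{\ln n}\,B(Q))$ against every $Q$, independently of the number of experts. The factor $\sqrt{\ln n}$ is optimal. Thus betting always comes close to the frontier, but some valid bounds cannot be reached by any argument that uses only the martingale property of the data.

## 2. Additional related work

**Tightness of PAC-Bayes.** For point-mass posteriors, the converse to the union bound is a Kraft-type inequality; see Langford (2002) and Li and Long (2026). These arguments give each hypothesis independent losses, which does not account for the overlap between general posteriors. Foong et al. (2021) study the best bounds obtainable from a generic KL-based proof. Our results cover every penalty satisfying (1), however it is proved.

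**Chaining and regularity.** Audibert and Bousquet (2007) combined PAC-Bayes with generic chaining. Information-theoretic versions appear in Asadi et al. (2018) and Chu and Raginsky (2023). In these works, as in the theorems of Talagrand (1987) and Bednorz and Latała (2014), a chain is measured in a metric supplied by the given process. We need one chain for all learning problems, tested only on subsets of $\Theta$. At a single scale this is the weak regularity of Frieze and Kannan (1999), whose connection with Grothendieck's inequality is due to Alon and Naor (2006).

**Concentration from betting.** Rakhlin and Sridharan (2017) relate regret bounds to martingale tail bounds. Foster et al. (2015) describe comparator-dependent regret through sequential complexities. Jang et al. (2023) and Lugosi and Neu (2023) derive PAC-Bayes bounds from regret. These results do not lead back from i.i.d. validity to regret. For general function classes no such implication holds: thresholds satisfy uniform convergence but are not online learnable.

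## 3. Definitions and preliminaries

We write $\mathcal M_1(\Theta)$ for the probability measures on a measurable space $\Theta$. The notation $Q(h)=\int h\,dQ$ is also used for signed $Q$ and vector-valued $h$. The letters $c,C$ denote positive universal constants that may change between occurrences. The $\epsilon_i$ are independent uniform signs, and $G$ is a standard Gaussian vector in $\mathbb R^n$. Throughout,
$$J=\lfloor\log_4n\rfloor,\qquad N_k=2^{4^k},\qquad\text{so that}\quad 2^J\le\sqrt n<2^{J+1}.$$

A penalty is any map $B:\mathcal M_1(\Theta)\to[0,\infty]$. To avoid measurability questions, a probability bound "for all $Q$" means that the bound holds for every finite family of posteriors. This agrees with the literal meaning whenever the posteriors concerned form a separable set in total variation.

For finite $K\subseteq\mathcal M_1(\Theta)$, let
$$R_n(K)=\sup_{h_1,\dots,h_n:\Theta\to[-1,1]}\frac1{\sqrt n}\,\mathbb E\max_{Q\in K}\sum_{i=1}^n\epsilon_iQ(h_i).$$
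Since $h=\frac12\int_{-1}^1(2\cdot\mathbf 1\{h>t\}-1)\,dt$, convexity lets us restrict the supremum to $\{\pm1\}$-valued functions.

Besides standard concentration, symmetrization and contraction inequalities (Boucheron et al., 2013), we use the following results.

**Fact A** (Grothendieck's inequality; constant from Krivine, 1979). *Let $y_1,\dots,y_L$ be finite signed measures with $y_l(\Theta)=0$. Let $v:\Theta\to\mathbb R^n$ be measurable with $\|v\|_2\le1$ everywhere. Then*
$$\sum_l\|y_l(v)\|_2\le3.6\,\sup_A\sum_l|y_l(A)|.$$

For finitely valued $v$ this is the usual matrix inequality, whose constant is below $1.8$, because $y_l(2\cdot\mathbf 1_A-1)=2y_l(A)$. Uniform approximation gives the general case.

**Fact B** (Bednorz and Latała, 2014, with Talagrand, 1987). *Let $(t_x)_{x\in K}$ be a finite family in $\mathbb R^n$, and let $\beta=\mathbb E\max_x\langle\epsilon,t_x\rangle$. There are decompositions $t_x=t'_x+t''_x$ and partitions $\mathcal P_k$ of $K$ with at most $N_k$ cells such that, for every $x$,*
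$$\|t'_x\|_1\le C\beta,\qquad\sum_{k\ge0}2^k\max_{y\in\mathcal P_k(x)}\|t''_x-t''_y\|_2\le C\beta .$$
*Here $\mathcal P_k(x)$ is the cell containing $x$.*

**Fact C** (Maurey-Pisier inequality; Pisier, 1986). *Let $F:\mathbb R^n\to\mathbb R^m$ be Lipschitz and continuously differentiable, let $\Phi:\mathbb R^m\to\mathbb R$ be convex, and let $G'$ be an independent copy of $G$. Then*
$$\mathbb E\,\Phi\big(F(G)-\mathbb EF(G)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2DF(G)G'\big).$$

### 3.1 The experts game, regret, and martingales

Let $\Theta$ be finite. In round $t$ a learner chooses $p_t\in\mathcal M_1(\Theta)$ and then observes gains $g_t:\Theta\to[-1,1]$. A function $\rho$ is a *regret bound* if some algorithm guarantees $\sum_{t=1}^n(Q-p_t)(g_t)\le\rho(Q)$ for all gain sequences and all $Q$.

**Fact D** (Rakhlin et al., 2015). *For finite $K$, some algorithm has regret at most $1+2\sqrt n\,R^{\rm seq}_n(K)$ against every $Q\in K$. Here $R_n^{\rm seq}$ is defined like $R_n$, except that $h_t$ may depend on $\epsilon_1,\dots,\epsilon_{t-1}$.*

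A penalty is *valid for martingales* if (1) holds with $\Delta_n=\frac1n\sum_t(f_t-\mathbb E[f_t\mid\mathcal F_{t-1}])$ for all adapted losses $f_t:\Theta\to[0,1]$.

## 4. The regularity complexity

Let $\mu$ be a finitely supported distribution on $K\subseteq\mathcal M_1(\Theta)$, and let $\mathcal P$ be a partition of its support. Write $Q_{\mathcal P}$ for the $\mu$-average of the cell containing $Q$. Define
$$\operatorname{err}_\mu(\mathcal P,A)=\mathbb E_{Q\sim\mu}|Q(A)-Q_{\mathcal P}(A)|,$$
$$\Gamma_n(K)=1+\sup_\mu\ \min_{\substack{\mathcal P_0,\dots,\mathcal P_J\\|\mathcal P_k|\le N_k}}\ \sup_A\ \sum_{k=0}^J2^k\operatorname{err}_\mu(\mathcal P_k,A), \tag{2}$$
where $A$ ranges over measurable sets, and set $\Gamma_n(\emptyset)=0$. The functional is increasing in $K$ and is the supremum of its values on finite subfamilies.

When the posteriors have uniformly bounded densities with respect to a prior, the weak regularity lemma bounds each term of the sum by a constant. The next theorem, proved in Section 7, identifies the whole sum for any family.

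**Theorem 1.** *For every $n$ and every finite nonempty $K\subseteq\mathcal M_1(\Theta)$,*
$$\tfrac1{28}R_n(K)\le\Gamma_n(K)\le C\,(1+R_n(K)).$$

In particular, $\Gamma_n$ is never of larger order than the ZCP complexity. The two propositions of this section are proved in Appendix C.

**Proposition 2.** *For every prior $P_0$, $\ \Gamma_n(K)\le C\big(1+\sup_{Q\in K}D_{\rm ZCP}(Q,P_0)\big)$.*

### 4.1 Advantage over divergences

Let $\mathcal T_d$ be the rooted tree of depth $d$ in which each node of depth $j-1$ has $M_j=16^{4^j}$ children. The number of nodes of depth $j$ is
$$L_j=M_1\cdots M_j\le e^{4\cdot4^j}\le2^{6\cdot4^j}.$$
Let $\Theta$ consist of a point $*$ and all pairs $(j,z)$, where $1\le j\le d$ and $z$ is a binary vector indexed by the leaves. Let $U^j$ be the law of $(j,z)$ when the coordinates of $z$ are independent Bernoulli$(1/L_j)$ variables. For a leaf $x$, put
$$Q^j_x=U^j(\,\cdot\mid z_x=1),\qquad Q_x=2^{-d}\delta_*+\sum_{j=1}^d2^{-j}Q_x^j,\qquad U=2^{-d}\delta_*+\sum_{j=1}^d2^{-j}U^j,$$
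and let $K_d=\{Q_x\}_x$.

For comparison, define a second family $K'_d=\{Q'_x\}_x$ on the nodes of $\mathcal T_d$. The measure $Q'_x$ gives mass $2^{-j}$ to the depth-$j$ ancestor of $x$, for $1\le j\le d$, and mass $2^{-d}$ to the root. Let $U'$ be the average of the $Q'_x$.

The likelihood ratios $dQ_x/dU$ and $dQ'_x/dU'$ have the same law under their respective priors. Hence every $f$-divergence and every Rényi divergence takes the same value on the two pairs. The families nevertheless have different complexities.

**Proposition 3.**

1. *$\Gamma_n(K_d)\le53$ for all $n$ and $d$.*
2. *$\Gamma_n(K'_d)\ge cd$ whenever $4^d\le n$.*
3. *Every prior $P_0$ satisfies $\max_xD_{\rm ZCP}(Q_x,P_0)\ge cd$.*

Thus the optimal rate depends on how the posteriors overlap with one another, which their divergences to a prior do not record.

## 5. Main results

We begin with an upper bound that does not need bounded losses. Suppose that $f(\theta,X_1)$ has finite variance $\sigma^2(\theta)$ for each $\theta$. With $0/0=0$, define
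$$T_n(\theta)=\frac{n|\Delta_n(\theta)|}{\sqrt{\sum_{i=1}^n(f(\theta,X_i)-\mathbb Ef(\theta,X_1))^2+n\sigma^2(\theta)}}.$$
We always have $T_n\le\sqrt n$. For losses in $[0,1]$ we have $|\Delta_n|\le\sqrt{2/n}\;T_n$.

**Theorem 4 (Self-normalized regularity inequality).** *Let $K\subseteq\mathcal M_1(\Theta)$ and $\delta\in(0,1)$. For every loss of finite variance, with probability at least $1-\delta$, for all $Q\in K$,*
$$Q(T_n)\le290\,\Gamma_n(K)+12\sqrt{\ln(1/\delta)}.$$

Call $b:\mathcal M_1(\Theta)\to[0,\infty]$ *regular* if
$$b\ge\min\{\sqrt{\ln(1/\delta)},\sqrt n\}\qquad\text{and}\qquad\Gamma_n(\{b\le r\})\le r\quad\text{for all }r>0. \tag{3}$$

**Theorem 5 (The Pareto frontier).** *There is a universal constant $C$ such that the following hold for all $\Theta$, $n\ge1$ and $0<\delta\le1/8$.*

1. *If $b$ is regular, then $Cb/\sqrt n$ is valid. Moreover, for every loss of finite variance, with probability at least $1-\delta$, $Q(T_n)\le Cb(Q)$ for all $Q$.*
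2. *If $B$ is valid, even only for $\{0,1\}$-valued losses, then $C\sqrt n\,B$ is regular.*

Both theorems are proved in Appendix A. Applied to penalties equal to a constant on $K$ and to $1$ elsewhere, they give the optimal rate for any family of posteriors.

**Corollary 6.** *For nonempty $K$ and $\delta\le1/8$, the smallest distribution-free bound on $\sup_{Q\in K}Q(\Delta_n)$ at confidence $1-\delta$ is, up to universal factors,*
$$\min\Big\{1,\ \frac{\Gamma_n(K)+\sqrt{\ln(1/\delta)}}{\sqrt n}\Big\}.$$

Next we compare the frontier with what betting can prove. The proof is in Appendix B.

**Theorem 7 (Sharp converse to online-to-PAC conversion).** *Let $n\ge4$.*

1. *Let $\Theta$ be finite, $\delta\le1/8$, and $B$ valid. Then $Cn\sqrt{\ln n}\,B$ is a regret bound, and $C\sqrt{\ln n}\,B$ is valid for martingales.*
2. *For $\delta=1/8$ there are a finite $\Theta$ and a valid $B$ with the following property. If $\lambda nB$ is a regret bound, or if $\lambda B$ is valid for martingales, then $\lambda\ge c\sqrt{\ln n}$.*

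### 5.1 Recovering and strengthening known bounds

By Proposition 2, $C(D_{\rm ZCP}(\cdot,P_0)+\sqrt{\ln(1/\delta)})$ is regular. Theorem 5 therefore recovers, at fixed $n$ and up to constants, the Hoeffding-type bound of Kuzborskij et al. (2024), and with it McAllester's bound. Combining the two parts of Theorem 5 strengthens any valid bound, regardless of how it was proved.

**Corollary 8.** *Let $\delta\le1/8$ and let $B$ be valid for binary losses. For every loss of finite variance, with probability at least $1-\delta$, $\ Q(T_n)\le C\sqrt n\,B(Q)$ for all $Q$.*

**Remark.** Here each hypothesis is normalized by its own variance. This differs from the empirical Bernstein bound of Kuzborskij et al. (2024), which uses the posterior-averaged variance.

## 6. Conclusions

Condition (3) describes all valid PAC-Bayes penalties up to a universal constant. Regret analysis reaches them up to a factor whose worst-case order is exactly $\sqrt{\ln n}$.

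These results are structural. The constants are large, we give no efficient way to compute $\Gamma_n$, and the algorithm in Theorem 7 comes from a minimax argument. We also do not classify penalties that depend on the empirical risk, such as the little-kl bound. Finding the analogue of (3) for those penalties remains open.

## 7. Proof of Theorem 1: regularity determines the worst-case gap

We need two lemmas. The first turns regular partitions into a chaining bound.

**Lemma 9.** *If $K$ is finite and nonempty and $v:\Theta\to\mathbb R^n$ satisfies $\|v\|_2\le1$, then $\mathbb E\max_{Q\in K}\langle G,Q(v)\rangle\le22\,\Gamma_n(K)$.*

*Proof.* Let $Q$ be the random maximizer, with ties broken in a fixed order, and let $\mu$ be its law. Choose partitions attaining the minimum in (2) for $\mu$. Put $Q_k=Q_{\mathcal P_k}$ and $a_k=\mathbb E\|(Q-Q_k)(v)\|_2$. Fact A, applied to the signed measures $2^k\mu(Q)(Q-Q_k)$ indexed by the pairs $(k,Q)$, gives
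$$\sum_{k=0}^J2^ka_k\le3.6\,(\Gamma_n(K)-1).$$

Write $Q(v)=Y_0+\dots+Y_J+Y_*$, where $Y_0=Q_0(v)$, $Y_k=(Q_k-Q_{k-1})(v)$ for $k\ge1$, and $Y_*=(Q-Q_J)(v)$. All these vectors have norm at most $2$, and $Y_k$ takes at most $N_k^2$ values. With $\tau=2^{k+1}$,
$$\langle G,Y_k\rangle\le\tau\|Y_k\|_2+2\sum_y\big(\langle G,y/\|y\|_2\rangle-\tau\big)_+,$$
where $y$ runs over the nonzero values of $Y_k$. The last term has mean at most $2N_k^2e^{-\tau^2/2}/\tau=2^{-k}(4/e^2)^{4^k}$. These numbers sum to less than $1$.

For the remainder, $\langle G,Y_*\rangle\le\sqrt n\,\|Y_*\|_2+2(\|G\|_2-\sqrt n)_+$. Since $\mathbb E\|G\|_2\le\sqrt n$ and $\operatorname{Var}\|G\|_2\le1$, its mean is at most $2^{J+1}a_J+1$.

Finally, $\|Y_0\|_2\le1$ and $\mathbb E\|Y_k\|_2\le a_k+a_{k-1}$ for $k\ge1$. Summing,
$$\mathbb E\langle G,Q(v)\rangle\le4+6\sum_{k=0}^J2^ka_k\le22\,\Gamma_n(K).\qquad\blacksquare$$

The second lemma replaces a random partition by a single one, for all test functions at once. Its first step is in the spirit of Newman's (1991) removal of public randomness.

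For a partition $\mathcal P$ of a finite probability space $(K,\mu)$, let $\Pi_{\mathcal P}$ be conditional expectation, and put $\operatorname{err}(\mathcal P,\phi)=\|\phi-\Pi_{\mathcal P}\phi\|_1$, with the norm of $L_1(\mu)$. Since $\Pi_{\mathcal P}$ is a contraction,
$$\operatorname{err}(\mathcal P,\phi)\le2\|\phi-\psi\|_1\quad\text{for every }\psi\text{ that is constant on the cells of }\mathcal P. \tag{4}$$

**Lemma 10.** *Let $\mathcal P$ be a random partition with at most $N\ge2$ cells. There is a partition $\mathcal P'$ with at most $N^{16}$ cells such that, for all $\phi:K\to[0,1]$,*
$$\operatorname{err}(\mathcal P',\phi)\le12\,\mathbb E\operatorname{err}(\mathcal P,\phi)+18/N.$$

*Proof.* **Reducing to few partitions.** Draw a cell according to $\mu$, draw $x,x'$ independently from it, and let $s(\mathcal P,\phi)$ be the mean of $|\phi(x)-\phi(x')|$. Then $\operatorname{err}\le s\le2\operatorname{err}$. With $\phi_t=\mathbf 1\{\phi>t\}$,
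$$s(\mathcal P,\phi)=2\int_0^1\langle\phi_t,(I-\Pi_{\mathcal P})\phi_t\rangle_{L_2(\mu)}\,dt .$$
The projection $\Pi_{\mathcal P}$ has squared Hilbert-Schmidt norm at most $N$. The average of $m=N^3$ independent copies is therefore at mean squared Hilbert-Schmidt distance at most $N^{-2}$ from $\mathbb E\Pi_{\mathcal P}$. Fix copies $\mathcal P^1,\dots,\mathcal P^m$ for which the distance is at most $1/N$. For every $\phi$,
$$\frac1m\sum_{i=1}^m\operatorname{err}(\mathcal P^i,\phi)\le\mathbb E\,s(\mathcal P,\phi)+\frac2N\le2\,\mathbb E\operatorname{err}(\mathcal P,\phi)+\frac2N=:\eta(\phi). \tag{5}$$

**Merging them.** Call $x$ light if $\mu(x)\le N^{-7}$. Give each light $x$ an independent uniform label $i(x)\in\{1,\dots,m\}$. Consider tuples $y=(y_1,\dots,y_m)$, where $y_i:K\to[0,1]$ is constant on the cells of $\mathcal P^i$. Put
$$\bar y=\frac1m\sum_iy_i,\qquad F(y)=\sum_{x\text{ light}}\mu(x)\,|y_{i(x)}(x)-\bar y(x)|.$$
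Hoeffding's inequality gives $\mathbb P(F(y)>\mathbb EF(y)+1/N)\le e^{-2N^5}$. The tuples have a $1/(2N)$-net in the supremum norm of size at most $N^{Nm}<e^{2N^5}$. Both $F$ and $\mathbb EF$ are $2$-Lipschitz in that norm. Hence some labelling satisfies, for all $y$,
$$F(y)\le\mathbb EF(y)+\frac3N\le\frac1m\sum_i\|y_i-\bar y\|_1+\frac3N .$$

Let $\mathcal P'$ group the light points by their label $i$ and their cell in $\mathcal P^i$, and make all other points singletons. It has at most $N^4+N^7\le N^{16}$ cells.

Given $\phi$, take $y_i=\Pi_{\mathcal P^i}\phi$. Let $\psi(x)=y_{i(x)}(x)$ for light $x$, and $\psi(x)=\phi(x)$ otherwise. By (5), $\|\phi-\bar y\|_1\le\eta(\phi)$ and $\frac1m\sum_i\|y_i-\bar y\|_1\le2\eta(\phi)$. Therefore $\|\phi-\psi\|_1\le3\eta(\phi)+3/N$, and (4) finishes the proof. $\blacksquare$

We now prove Theorem 1.

**Lower bound on $\Gamma_n$.** Apply Lemma 9 with $v=(h_1,\dots,h_n)/\sqrt n$. If $\epsilon$ is the sign vector of $G$, then $\epsilon=\sqrt{\pi/2}\;\mathbb E[G\mid\epsilon]$. Jensen's inequality gives $R_n(K)\le22\sqrt{\pi/2}\;\Gamma_n(K)\le28\,\Gamma_n(K)$.

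**Upper bound: one distribution of test sets.** Fix $\mu$ and write $R=R_n(K)$. Let $\nu$ be a finitely supported distribution of measurable sets, and put $d_\nu(Q,Q')=\mathbb E_{A\sim\nu}|Q(A)-Q'(A)|$. Draw $A_1,\dots,A_n$ independently from $\nu$, and let $t_Q=(Q(A_i))_{i\le n}$. By symmetrization and contraction,
$$\mathbb E\max_{Q,Q'}\Big(d_\nu(Q,Q')-\frac{\|t_Q-t_{Q'}\|_1}n\Big)\le\frac2n\,\mathbb E\max_{Q,Q'}\langle\epsilon,t_Q-t_{Q'}\rangle\le\frac{4R}{\sqrt n}.$$
Fix sets for which the maximum on the left is at most $4R/\sqrt n$. Apply Fact B to $(t_Q)$, for which $\beta\le\sqrt n\,R$. Using $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$, we get
$$d_\nu(Q,Q')\le\frac{CR+\|t''_Q-t''_{Q'}\|_2}{\sqrt n}.$$
Since $\sum_{k\le J}2^k\le2\sqrt n$, the partitions of Fact B, restricted to the support of $\mu$, satisfy
$$\mathbb E_{A\sim\nu}\sum_{k=0}^J2^k\operatorname{err}_\mu(\mathcal P_k,A)\le\mathbb E_{Q\sim\mu}\sum_{k=0}^J2^k\max_{Q'\in\mathcal P_k(Q)}d_\nu(Q,Q')\le CR .$$

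**Upper bound: all test sets at once.** There are finitely many sequences $(\mathcal P_0,\dots,\mathcal P_J)$. For any finite collection of sets, the minimax theorem thus gives a random sequence with
$$\sum_{k=0}^J2^k\,\mathbb E\operatorname{err}_\mu(\mathcal P_k,A)\le CR$$
for every $A$ in the collection. By compactness of the simplex of mixtures, one random sequence works for all $A$.

Apply Lemma 10 at each level, with the test functions $\phi(Q)=Q(A)$. This gives deterministic partitions $\mathcal P'_k$ with at most $N_k^{16}=N_{k+2}$ cells. Use $\mathcal P'_k$ at level $k+2$, and the trivial partition at levels $0$ and $1$. For every $A$, the sum in (2) is then at most
$$3+\sum_{k=0}^{J-2}2^{k+2}\Big(12\,\mathbb E\operatorname{err}_\mu(\mathcal P_k,A)+\frac{18}{N_k}\Big)\le C(1+R).\qquad\blacksquare$$

## Appendix A. Proofs of Theorems 4 and 5

We first record an elementary estimate.

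**Lemma 11.** *Let $1\le k\le m$ be integers, let $W$ be a sum of $m$ independent signs, and let $W^*$ be the maximum of $16^k$ independent copies of $W$. Then*
$$\mathbb P\big(W\ge\tfrac14\sqrt{km}\big)>8^{-k},\qquad\mathbb P\big(W^*<\tfrac14\sqrt{km}\big)\le e^{-2^k},\qquad\mathbb EW^*\ge\tfrac18\sqrt{km}.$$

*Proof.* By the Paley-Zygmund inequality and symmetry, a sum of $s$ signs is at least $\sqrt{s/8}$ with probability at least $(7/8)^2/6>1/8$. Splitting $W$ into $k$ blocks of length at least $m/(2k)$ gives the first claim. The second follows by independence. Finally, $\mathbb P(W^*<-t)\le2^{-15}\,\mathbb P(W<-t)$ for $t\ge0$. Hence $\mathbb EW^*\ge\frac14(1-e^{-2})\sqrt{km}-2^{-15}\sqrt m\ge\frac18\sqrt{km}$. $\blacksquare$

### A.1 Proof of Theorem 4

We may take $K$ finite and nonempty. Write $\Gamma=\Gamma_n(K)$.

**A Gaussian bound with absolute values.** Fix $v:\Theta\to\mathbb R^n$ with $\|v\|_2\le1$. Put
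$$F_Q(u)=Q\Big(\sqrt{1+\langle u,v\rangle^2}\Big),\qquad H(u)=\max_{Q\in K}F_Q(u).$$
Then $\mathbb EF_Q(G)\le\sqrt2$. Also $\nabla F_Q(u)=Q(v_u)$, where $v_u=v\,\langle u,v\rangle/\sqrt{1+\langle u,v\rangle^2}$ has norm at most one. Apply Fact C with $\Phi$ the maximum of the coordinates, and then Lemma 9 to $v_G$, conditionally on $G$. This gives $\mathbb EH(G)\le\sqrt2+11\pi\Gamma\le36\Gamma$. As $H$ is $1$-Lipschitz, Gaussian concentration yields
$$\mathbb Ee^{\lambda H(G)}\le e^{36\lambda\Gamma+\lambda^2/2}\qquad(\lambda\ge0). \tag{6}$$
With $\epsilon$ the sign vector of $G$, Jensen's inequality also gives
$$\max_{Q\in K}Q(|\langle\epsilon,v\rangle|)\le\sqrt{\pi/2}\;\mathbb E[H(G)\mid\epsilon]. \tag{7}$$

**Symmetrization.** We use a ghost sample, as in Panchenko (2003). Fix $\theta$, let $c_i=f(\theta,X_i)-\mathbb Ef(\theta,X_1)$, and let $c'_i$ be the same quantities for an independent sample. Put
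$$T'(\theta)=\frac{|\sum_i(c_i-c_i')|}{\sqrt{\sum_i(c_i-c_i')^2}}.$$
By the inequalities of Chebyshev and Markov, with probability at least $1/2$ both $|\sum_ic_i'|\le2\sigma\sqrt n$ and $\sum_i(c'_i)^2\le4n\sigma^2$ hold. On this event $T'\ge(T_n-2)/\sqrt8$. Writing $\mathbb E'$ for expectation over the ghost sample, we get $T_n\le2+\sqrt{32}\,\mathbb E'T'$ for every $\theta$. Therefore
$$\max_QQ(T_n)\le2+\sqrt{32}\;\mathbb E'\max_QQ(T'). \tag{8}$$

By swapping paired observations, $\max_QQ(T')$ has the law of $\max_QQ(|\langle\epsilon,v\rangle|)$. Here $v(\theta)$ is the normalized vector $(c_i-c_i')_{i\le n}$, and $\epsilon$ is independent of both samples.

Let $Z=(\max_QQ(T_n)-2)/8$. Since $\sqrt{32}\sqrt{\pi/2}<8$, inequalities (6)–(8) and Jensen's inequality give $\mathbb Ee^{\lambda Z}\le e^{36\lambda\Gamma+\lambda^2/2}$ for $\lambda\ge0$. Hence $Z\le36\Gamma+\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$. The claim follows because $\Gamma\ge1$. $\blacksquare$

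### A.2 Proof of Theorem 5

**Part 1.** Let $b_0=\sqrt{\ln(1/\delta)}\ge1$. If $b_0\ge\sqrt n$, then $T_n\le\sqrt n\le b$ and we are done.

Otherwise $b\ge b_0$. For each $l\ge1$, apply Theorem 4 to $\{b\le2^lb_0\}$ with failure probability $2^{-l}\delta$. By (3), the resulting bound is at most $302\cdot2^lb_0$. If $b(Q)<\infty$, the first $l\ge1$ with $b(Q)\le2^lb_0$ satisfies $2^lb_0\le2b(Q)$. A union bound gives $Q(T_n)\le604\,b(Q)$ for all $Q$. Validity follows from $|\Delta_n|\le\sqrt{2/n}\;T_n$.

**Part 2.** First take $f(\theta,X)=X$, with $X$ a fair bit. Lemma 11 with $m=n$ and $k=\min\{n,\lfloor\log_8(1/\delta)\rfloor\}$ forces $\sqrt n\,B(Q)\ge\sqrt k/8$ for every $Q$. Thus
$$\sqrt n\,B\ge\tfrac18\qquad\text{and}\qquad\sqrt n\,B\ge c\min\{\sqrt{\ln(1/\delta)},\sqrt n\}. \tag{9}$$

Now let $K$ be a finite nonempty subset of $\{\sqrt n\,B\le s\}$, so that $s\ge1/8$. Given $h_1,\dots,h_n:\Theta\to\{\pm1\}$, let $X=(I,\xi)$ be uniform on $\{1,\dots,n\}\times\{\pm1\}$, and use the binary loss $f(\theta,X)=(1+\xi h_I(\theta))/2$.

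The variable $Z=\sqrt n\max_{Q\in K}Q(\Delta_n)$ has a median at most $s$, by validity. It has variance at most $1/4$, by bounded differences. Hence $\mathbb EZ\le s+1/2\le5s$.

On the other hand, $2n\Delta_n=\sum_iS_ih_i$, where $S_i$ is the sum of the signs observed with index $i$. The vector $(S_i)$ has the law of $(\epsilon_i|S_i|)$ with independent signs. The means $\mathbb E|S_i|$ are all equal, and at least $(1-1/n)^{n-1}\ge1/e$, the probability that $i$ occurs exactly once. By Jensen's inequality,
$$\mathbb EZ\ge\frac1{2e\sqrt n}\,\mathbb E\max_{Q\in K}\sum_i\epsilon_iQ(h_i).$$
Taking the supremum over the $h_i$, we obtain
$$R_n(K)\le28\,s. \tag{10}$$
Theorem 1 now gives $\Gamma_n(\{\sqrt n\,B\le s\})\le Cs$. Together with (9), this shows that a universal multiple of $\sqrt n\,B$ is regular. $\blacksquare$

## Appendix B. Proof of Theorem 7

### B.1 From i.i.d. validity to regret

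The key lemma says that independent data can imitate an adaptive process, provided that rarer events occur later. Its proof uses a random tree in the spirit of superposition coding (Cover, 1972).

**Lemma 12.** *Let $\Theta$ and $K$ be finite. On a finite probability space, let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_J$ be a filtration with $\mathcal F_0$ trivial, and let $Q$ be a random element of $K$. Let $A_j\subseteq\Theta$ be $\mathcal F_j$-measurable sets with $\mathbb P(\theta\in A_j\mid\mathcal F_{j-1})\le e^{-8\cdot4^j}$ for all $\theta$. Then*
$$\sum_{j=1}^J2^j\,\mathbb E\,Q(A_j)\le32\,(1+R_n(K)).$$

*Proof.* **Construction.** Label the root of $\mathcal T_J$ by the whole probability space. Label the children of each node of depth $j-1$ independently by atoms of $\mathcal F_j$, drawn conditionally on the parent's atom. At each leaf, also draw a sample point from its atom. Every non-root node $w$ then carries a set $A_w$, and every leaf $w$ carries a posterior $Q_w$. Along each fixed branch these have the law of $(A_1,\dots,A_J,Q)$.

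Independently of the labels, give each non-root node $n$ independent signs $\xi_{w,1},\dots,\xi_{w,n}$, and let $Z_w=n^{-1/2}\sum_i\xi_{w,i}$. Let $w(\theta)$ be a deepest node whose set contains $\theta$, with ties broken in a fixed order. Put $h_i(\theta)=\xi_{w(\theta),i}$, or $h_i(\theta)=0$ if there is no such node. Given the labels, the functions $h_i$ are independent and symmetric. Hence $h=n^{-1/2}\sum_ih_i$ satisfies
$$\mathbb E\max_{Q'\in K}Q'(h)\le R_n(K).$$

**A greedy branch.** Choose a branch $w_1,\dots,w_J$ from the root by always moving to the child with the largest $Z_w$, breaking ties uniformly at random. The branch is independent of the labels. By symmetry, the maximum and the sum within a group of siblings are independent of which sibling wins. Conditionally on the branch, we therefore have:

- $Z_{w_j}$ has mean $\zeta_j\ge2^j/8$, by Lemma 11 with $k=4^j\le n$.
- For a sibling $w$ of $w_j$, $Z_w$ has mean $-\zeta_j/(M_j-1)\ge-1$, because $\zeta_j\le M_j\,\mathbb E(Z_w)_+\le M_j/2$.
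- Every other $Z_w$ has mean zero.

Call $\theta$ *clean* if it lies in no set $A_w$ with $w$ off the branch. The largest of several distinct powers of two is at least half their sum. Thus
$$\mathbb E[h(\theta)\mid\text{labels, branch}]\ge-1+\frac{\mathbf 1\{\theta\text{ clean}\}}{16}\sum_{j=1}^J2^j\,\mathbf 1\{\theta\in A_{w_j}\}.$$

Given the branch and all labels on it, a node of depth $j$ off the branch contains $\theta$ in its set with probability at most $e^{-8\cdot4^j}$. So $\theta$ is clean with conditional probability at least $1-\sum_jL_je^{-8\cdot4^j}\ge1/2$. Integrating the last display against $Q_{w_J}$ and taking expectations,
$$R_n(K)\ge\mathbb E\,Q_{w_J}(h)\ge-1+\frac1{32}\sum_{j=1}^J2^j\,\mathbb E\,Q(A_j).\qquad\blacksquare$$

A general martingale has events of every rarity at every time. We handle this by covering the array of time blocks and rarity levels with its diagonals.

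**Lemma 13.** *For finite $\Theta$ and $K$, and $n\ge4$, $\ R_n^{\rm seq}(K)\le264\sqrt{2J}\,(1+R_n(K))$.*

*Proof.* Fix predictable functions $h_t$, and let $Q$ be the random maximizer. Split the rounds into $J$ consecutive blocks $I_1,\dots,I_J$ of length at most $m=\lceil n/J\rceil$. Put
$$Y_k=\frac1{\sqrt m}\sum_{t\in I_k}\epsilon_th_t,\qquad A_{k,j}=\{\theta:Y_k(\theta)>2^{j+2}\}.$$
By Azuma's inequality, $\theta\in A_{k,j}$ has probability at most $e^{-8\cdot4^j}$ given the first $k-1$ blocks. Since $Y_k\le\sqrt n<2^{J+1}$,
$$Y_k\le8+4\sum_{j=1}^J2^j\,\mathbf 1_{A_{k,j}}.$$

For each integer $s$ with $|s|<J$, apply Lemma 12 with $A_j=A_{j+s,j}$, taken to be empty when $j+s\notin\{1,\dots,J\}$. For $j\ge1$, let $\mathcal F_j$ be generated by the blocks of index at most $j+s$. These fewer than $2J$ diagonals cover all pairs $(k,j)$. Hence
$$\mathbb E\sum_t\epsilon_tQ(h_t)=\sqrt m\sum_k\mathbb E\,Q(Y_k)\le\sqrt m\,\big(8J+256J(1+R_n(K))\big).$$
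The claim follows from $m\le2n/J$. $\blacksquare$

**Proof of part 1.** For $l=0,\dots,J+1$, choose a finite $1/n$-net, in the $\ell_1$ norm, inside the set $\{\sqrt n\,B\le2^l\}$, ignoring empty sets. By (10), Lemma 13 and Fact D, some algorithm has regret at most $C2^l\sqrt{nJ}$ against the net. Passing to the whole set adds at most $1$.

Combine these algorithms by exponential weights, at an additional cost of at most $\sqrt{2n\ln(J+2)}$. If $B(Q)\le1$, then by (9) the first set containing $Q$ has $2^l\le8\sqrt n\,B(Q)$. The regret against $Q$ is thus at most $Cn\sqrt J\,B(Q)$. If $B(Q)>1$, the trivial bound $2n$ suffices.

For martingale validity, run this algorithm on $g_t=f_t-\mathbb E[f_t\mid\mathcal F_{t-1}]$, as in Lugosi and Neu (2023). For all $Q$,
$$nQ(\Delta_n)\le Cn\sqrt J\,B(Q)+\sum_tp_t(g_t).$$
By Azuma's inequality, the last sum is at most $\min\{n,\sqrt{2n\ln(1/\delta)}\}$ with probability at least $1-\delta$. By (9), this is at most $CnB(Q)$. $\blacksquare$

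### B.2 The factor $\sqrt{\ln n}$ is necessary

Let $d$ be the largest integer with $d\,4^d\le n$, so that $d\ge c\ln n$. Let $m=\lfloor n/d\rfloor\ge4^d$. By Proposition 3 and Theorem 4, the penalty equal to $C/\sqrt n$ on $K_d$ and to $1$ elsewhere is valid for $\delta=1/8$.

We construct a martingale by running a tournament on $\mathcal T_d$. It has phases $j=d,d-1,\dots,1$, each of $m$ rounds, and the gains in any remaining rounds are zero.

At the start of phase $j$, each node $w$ of depth $j$ has a representative leaf $x_w$ below it. Initially each leaf represents itself. In each round $t$ of the phase, draw independent signs $\xi_{w,t}$ for the nodes of depth $j$. Put $g_t(j,z)=\xi_{w,t}$ if $x_w$ is the only one of the $L_j$ representatives whose coordinate in $z$ equals $1$. Put $g_t=0$ at all other points.

These gains have conditional mean zero, and
$$Q_{x_w}(g_t)=2^{-j}\kappa_j\,\xi_{w,t},\qquad\kappa_j=(1-1/L_j)^{L_j-1}\ge1/e.$$
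At the end of the phase, each node of depth $j-1$ adopts the representative of its child with the largest sum of signs.

Let $x^*$ be the final representative of the root. Its ancestor at depth $j-1$ is determined by the signs of phases $j-1,\dots,1$, which are independent of the signs of phase $j$. So its sum $W_j^*$ in phase $j$ is distributed as the maximum of $M_j$ independent sums of $m$ signs. Moreover,
$$\sum_{t=1}^nQ_{x^*}(g_t)=\sum_{j=1}^d2^{-j}\kappa_jW_j^*.$$

By Lemma 11, this quantity has mean at least $d\sqrt m/(8e)\ge c\sqrt{n\ln n}$. Every learner has expected total gain zero, which proves the claim about regret.

By Lemma 11 again, the quantity is at least $d\sqrt m/(4e)$ with probability at least $1-\sum_{j\ge1}\exp(-2^{4^j})>1/2$. Taking $f_t=(1+g_t)/2$ proves the claim about martingales. $\blacksquare$

## Appendix C. Other omitted proofs

### C.1 Proof of Proposition 2

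For $a,z\ge0$ we have $az\le4a\sqrt{\ln(1+a^2)}+e^{z^2/4}$. Indeed, if $z>4\sqrt{\ln(1+a^2)}$, then $az\le ze^{z^2/32}\le e^{z^2/4}$.

Let $Z=n^{-1/2}\sum_i\epsilon_ih_i$. For each $\theta$ it has mean zero and satisfies $\mathbb Ee^{Z^2/4}\le\sqrt2$. With $r=dQ/dP_0$, the change of measure used by Kuzborskij et al. (2024) gives
$$Q(Z)=P_0(Z)+P_0((r-1)Z)\le P_0(Z)+4D_{\rm ZCP}(Q,P_0)+P_0(e^{Z^2/4}).$$
Thus every finite subfamily of $K$ has $R_n\le4\sup_{Q\in K}D_{\rm ZCP}(Q,P_0)+\sqrt2$. Now apply Theorem 1. $\blacksquare$

### C.2 Proof of Proposition 3

**Part 1.** Given weights $\mu_x$, let $\mathcal P_k$ isolate each $x$ with $\mu_x>1/N_k$ and put all the others in one cell. It has at most $N_k$ cells. Fix $A$ and let $y_x=Q_x(A)-U(A)$. By (4),
$$\sum_k2^k\operatorname{err}_\mu(\mathcal P_k,A)\le2\sum_x\mu_x|y_x|\sum_{k:\,N_k\le1/\mu_x}2^k\le4\sum_x\mu_x|y_x|\sqrt{\log_2(1/\mu_x)}. \tag{11}$$

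Write $y_x=\sum_j2^{-j}y_x^j$, where $y_x^j=Q_x^j(A)-U^j(A)=U^j\big((L_jz_x-1)\mathbf 1_A\big)$. The functions $L_jz_x-1$ are orthogonal under $U^j$ and have squared norm at most $L_j$. Bessel's inequality gives $\sum_x(y_x^j)^2\le L_j$.

If $|y_x|>2^{1-k}$, then $|y_x^j|>2^{-k}$ for some $j\le k$. Therefore
$$\#\{x:|y_x|>2^{1-k}\}\le4^k\sum_{j\le\min(k,d)}L_j\le2^{8\cdot4^k}.$$

For $y_x\ne0$, define $k(x)\ge2$ by $2^{1-k(x)}<|y_x|\le2^{2-k(x)}$, and put $q_x=2^{-9\cdot4^{k(x)}}$. The count shows that $\sum_xq_x\le1$. Since $\sqrt{\log_2u}\le u$ for $u\ge1$,
$$\sqrt{\log_2(1/\mu_x)}\le3\cdot2^{k(x)}+q_x/\mu_x .$$
So (11) is at most $4(12+1)=52$, and $\Gamma_n(K_d)\le53$.

**Part 2.** Let the $h_i$ take independent uniform signs at the non-root nodes and vanish at the root. Follow the greedy branch of Lemma 12 to a leaf $x$. Lemma 11 gives
$$R_n(K'_d)\ge\frac1{\sqrt n}\,\mathbb E\sum_iQ'_x(h_i)\ge\sum_{j=1}^d2^{-j}\cdot\frac{2^j}8=\frac d8 .$$
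Now apply Theorem 1.

**Part 3.** Let $S_x^j=\{(j,z):z_x=1,\ \sum_yz_y\le4L_d/L_j\}$. Markov's inequality gives $Q_x(S_x^j)\ge2^{-j-1}$.

Each point $(j,z)$ belongs to at most $4L_d/L_j$ of these sets. So the average of $\sum_jL_jP_0(S_x^j)$ over the $L_d$ leaves is at most $4$. Choose $x$ with $P_0(S_x^j)\le4/L_j$ for all $j$. We may assume $Q_x\ll P_0$, since the divergence is otherwise infinite.

The part of $S_x^j$ where $dQ_x/dP_0\le2^{-j-4}L_j$ has $Q_x$-mass at most $2^{-j-2}$. The rest has mass at least $2^{-j-2}$, and there the likelihood ratio exceeds $2^{2\cdot4^j}$. It therefore contributes at least $c\,2^{-j}\cdot2^j=c$ to $D_{\rm ZCP}(Q_x,P_0)$. The sets $S_x^1,\dots,S_x^d$ are disjoint, so the total is at least $cd$. $\blacksquare$
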